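# Counterfactual Explanations and Adversarial Examples on One Line: A Short Proof of the SCFE–C&W Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual explanations and adversarial examples are both small changes to an input that reverse a model's decision. For linear scores, the main theorem of Pawelczyk, Agarwal, Joshi, Upadhyay and Lakkaraju bounds the distance between the score counterfactual explanation (SCFE) and the Carlini–Wagner (C&W) adversarial example. We prove this theorem, and its companion for DeepFool, from one expansion of a squared distance. The proof uses no derivatives, matrix inverses or duality, and it gives each distance exactly. It also shows that the C&W point in the original proof need not minimize the C&W objective. For the exact minimizer the bound can fail, and we determine precisely when. It never fails at the standard target score $s=0$.

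## 1 Introduction

When a machine learning model denies a loan, a *counterfactual explanation* tells the applicant which small change would lead to approval [2]. An *adversarial example* is also a small change that reverses a prediction, but its purpose is to mislead the model [3, 4]. The two are computed from similar objectives, so it is natural to ask how far apart they can be.

Pawelczyk et al. [1] answered this question for linear scores. Their main result, Theorem 1 of [1], compares SCFE with the C&W attack. Its proof solves SCFE by completing a matrix quadratic form, treats C&W by subgradients, and joins the two with the Sherman–Morrison formula.

**Present Work.** We replace these three steps by one observation. Up to a constant, moving the center of a squared distance along the weight vector changes it by a multiple of the score. With the right center, each objective becomes a constant plus nonnegative terms that all vanish at that center.

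The theorem of [1] has two readings, and we treat both.

- For the C&W point used in the proof in [1], we prove the bound for all inputs, target scores, positive hyperparameters and $\ell_p$-norms (Theorem 1(i)).
- For the exact C&W minimizer, the unrestricted statement is false. We prove it when $s\le0$ and when the two points agree (Theorem 1(ii)), and then find its exact range of validity (Proposition 1).

## 2 Related Work

This note draws on comparisons of the two families of methods and on elementary convex optimization.

**Connections between adversarial examples and counterfactual explanations.** Freiesleben [5] discusses the conceptual relationship. The bounds proved here are due to Pawelczyk et al. [1], whose proofs are the only earlier ones we know. Our last step, the operator-norm inequality, is the same as theirs. Our numbering and corrections refer to the arXiv text of [1]; we have not checked them against the proceedings version.

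**Closed-form solutions.** The formulas in Lemma 1 are known. The DeepFool step is in [4], and the scalar form of the SCFE step is in [6, Proposition 2]. With inputs and weights interchanged, the DeepFool, exact C&W and SCFE steps have the form of the PA, PA-I and PA-II updates of Crammer et al. [7], who derive them with Lagrange multipliers. The exact C&W step is also the proximal map of a hinge loss. This map is recorded in [8, Appendix A], and its scalar version is derived by cases in [9, Lemma 14].

**Shifting the center.** Our identity underlies the standard rule that adding a linear term translates the argument of a proximal map [10, Section 2.2]. Our contribution is to obtain the bounds of [1] from this identity alone and to determine where they hold. No result cited in this section is assumed below.

## 3 Preliminaries

**Notation.** Fix an input $\mathbf x\in\mathbb R^d$ and a score $f(\mathbf x')=\mathbf w^\top\mathbf x'+b$. As in [1], $f$ may be a local linear approximation of a model, in which case all statements concern the approximation. We assume $\mathbf w\ne0$, since otherwise SCFE and C&W both return $\mathbf x$. For real $u$, write
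$$u^\pm=\max(0,\pm u),\qquad \mathbf x_u=\mathbf x+u\mathbf w,\qquad q=\|\mathbf w\|_2^2 .$$
Thus $f(\mathbf x_u)=f(\mathbf x)+uq$. For $1\le p\le\infty$, the norm $\|\cdot\|_p$ of a matrix is the induced operator norm.

As in the proofs of [1], the cost of a change is the squared Euclidean distance, and there is no box constraint (see Section 5).

### 3.1 Counterfactual explanation methods

**SCFE.** Given a target score $s\in\mathbb R$ and a weight $\lambda>0$, the counterfactual $\mathbf x_{\rm SCFE}$ minimizes
$$(f(\mathbf x')-s)^2+\lambda\|\mathbf x'-\mathbf x\|_2^2 .\tag{1}$$

### 3.2 Adversarial example generation methods

**C&W Attack.** The target class has score $f$ and the other class has score $-f$. The C&W loss is the largest score minus the target class's score, so $\ell^*=|f|-f=2f^-$. Given $c>0$, the exact attack $\mathbf x^*_{\rm CW}$ minimizes
$$2c\,f(\mathbf x')^-+\|\mathbf x'-\mathbf x\|_2^2 .\tag{2}$$
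The proof in [1] keeps only the branch of the loss on which the attack has not yet succeeded, namely $\ell^*=-2f$. Its point $\mathbf x_{\rm CW}$ therefore minimizes
$$-2c\,f(\mathbf x')+\|\mathbf x'-\mathbf x\|_2^2 .\tag{3}$$

**DeepFool.** The point $\mathbf x_{\rm DF}$ minimizes $\|\mathbf x'-\mathbf x\|_2^2$ on the decision boundary $f(\mathbf x')=0$.

## 4 Theoretical Analysis

We compare SCFE with C&W in Section 4.1 and with DeepFool in Section 4.2. Put
$$m=s-f(\mathbf x),\qquad a=\frac{m}{\lambda+q},\qquad r=-\frac{f(\mathbf x)}{q},\qquad t=\min(c,r^+).$$
Note that $t$ is the point of $[0,c]$ nearest to $r$. Also put
$$\mathbf A=\frac m\lambda\Big(\mathbf I-\frac{\mathbf w\mathbf w^\top}{\lambda+q}\Big),\qquad B_p(u)=\|\mathbf A-u\mathbf I\|_p\,\|\mathbf w\|_p .$$
The right-hand sides of Theorems 1 and 2 of [1] are $B_p(c)$ and $B_p(r)$, respectively.

### 4.1 SCFE and C&W

We first locate the four points.

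**Lemma 1 (Optimal Perturbations).** *Each problem in Section 3 has a unique solution:*
$$\mathbf x_{\rm SCFE}=\mathbf x_a,\qquad \mathbf x_{\rm CW}=\mathbf x_c,\qquad \mathbf x^*_{\rm CW}=\mathbf x_t,\qquad \mathbf x_{\rm DF}=\mathbf x_r .$$

*Proof.* Let $\doteq$ denote equality up to a term independent of $\mathbf x'$. Squaring $\mathbf x'-\mathbf x=(\mathbf x'-\mathbf x_u)+u\mathbf w$ gives
$$\|\mathbf x'-\mathbf x\|_2^2\;\doteq\;\|\mathbf x'-\mathbf x_u\|_2^2+2u\,f(\mathbf x').\tag{4}$$
Substitute (4) into the objectives, with $u=a$, $c$ and $t$ in turn:
$$
\begin{aligned}
(1)&\;\doteq\;\lambda\|\mathbf x'-\mathbf x_a\|_2^2+\big(f(\mathbf x')-s+\lambda a\big)^2,\\
(3)&\;\doteq\;\|\mathbf x'-\mathbf x_c\|_2^2,\\
(2)&\;\doteq\;\|\mathbf x'-\mathbf x_t\|_2^2+2t\,f(\mathbf x')^++2(c-t)\,f(\mathbf x')^- .
\end{aligned}
$$
Every term on the right is nonnegative, and in each line the first term vanishes exactly at the claimed point. The other terms vanish there too. Indeed, $f(\mathbf x_a)=s-\lambda a$, while $f(\mathbf x_t)=q(t-r)$ is positive only if $t=0$ and negative only if $t=c$.

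Finally, $\mathbf x_r$ lies on the decision boundary, where (4) reads $\|\mathbf x'-\mathbf x\|_2^2\doteq\|\mathbf x'-\mathbf x_r\|_2^2$. ∎

Part (i) of the next theorem is the bound proved in [1]. It needs only the first two of the three lines above.

**Theorem 1 (Distance between SCFE and C&W).** *For all $\mathbf x\in\mathbb R^d$, $s\in\mathbb R$, $\lambda,c>0$ and $1\le p\le\infty$, the following hold.*

*(i) The point $\mathbf x_{\rm CW}$ satisfies*
$$\|\mathbf x_{\rm SCFE}-\mathbf x_{\rm CW}\|_p=|a-c|\,\|\mathbf w\|_p\le\Big\|\frac{s-f(\mathbf x)}{\lambda}\Big(\mathbf I-\frac{\mathbf w\mathbf w^\top}{\lambda+\|\mathbf w\|_2^2}\Big)-c\mathbf I\Big\|_p\|\mathbf w\|_p .$$

*(ii) The exact minimizer satisfies $\|\mathbf x_{\rm SCFE}-\mathbf x^*_{\rm CW}\|_p=|a-t|\,\|\mathbf w\|_p$. This distance obeys the same bound if $c\le r$ or $s\le0$.*

*Proof.* The equalities follow from Lemma 1. Since $\mathbf A\mathbf w=\frac m\lambda\big(1-\frac q{\lambda+q}\big)\mathbf w=a\mathbf w$, every real $u$ satisfies
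$$|a-u|\,\|\mathbf w\|_p=\|(\mathbf A-u\mathbf I)\mathbf w\|_p\le B_p(u).\tag{5}$$
Taking $u=c$ proves (i).

For (ii), if $c\le r$ then $t=c$. If $c>r$ and $s\le0$, then $a=\frac{s+rq}{\lambda+q}\le r^+=t\le c$. In both cases $|a-t|\le|a-c|$, so (i) applies. ∎

This completes the proof of the main theorem. Some restriction in part (ii) is unavoidable: the exact attack stops at the decision boundary, whereas $\mathbf x_c$ moves past it as $c$ grows. The next result identifies all exceptions.

**Proposition 1 (Exact Range of Validity).** *Let $d\ge2$. The inequality $\|\mathbf x_{\rm SCFE}-\mathbf x^*_{\rm CW}\|_p\le B_p(c)$ holds for every $p\in[1,\infty]$ unless*
$$r^++\frac{aq}{\lambda}<c<2a-r^+,\tag{6}$$
*in which case it fails for $p=2$. For $d=1$, the same is true with the term $aq/\lambda$ deleted.*

The proof compares $|a-t|$ with the eigenvalues of $\mathbf A-c\mathbf I$. It is given in full in Appendix A.

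**Remark (Equivalence).** By Theorem 1, SCFE and the exact attack coincide if and only if $a=t$. In the usual recourse setting, $f(\mathbf x)<0=s$, we have $0<a<r$. Every $\lambda>0$ then has exactly one matching attack parameter,
$$c=\frac{-f(\mathbf x)}{\lambda+\|\mathbf w\|_2^2}.$$
This corrects the choice $\lambda=q/(q-1)$, $c=m/q$ suggested in [1]. That choice rests on the expression $\lambda a\mathbf w$ for the SCFE step, also quoted in [11, Definition 1], in which a factor $1/\lambda$ has been lost. The bounds $B_p(c)$ and $B_p(r)$ are not affected by this slip.

### 4.2 SCFE and DeepFool

The second theorem of [1] follows in the same way.

**Theorem 2 (Distance between SCFE and DeepFool).** *For all $\mathbf x\in\mathbb R^d$, $s\in\mathbb R$, $\lambda>0$ and $1\le p\le\infty$,*
$$\|\mathbf x_{\rm SCFE}-\mathbf x_{\rm DF}\|_p=\frac{|s-\lambda r|}{\lambda+q}\,\|\mathbf w\|_p\le\Big\|\mathbf A+\frac{f(\mathbf x)}{\|\mathbf w\|_2^2}\mathbf I\Big\|_p\|\mathbf w\|_p .$$

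*Proof.* Apply Lemma 1 and (5) with $u=r$, noting that $a-r=(s-\lambda r)/(\lambda+q)$. ∎

The two methods therefore agree exactly when $s=\lambda r$. For $s=0$ and $f(\mathbf x)\neq0$, the equivalence pointed out in [1] holds in the limit $\lambda\downarrow0$.

## 5 Examples

Two exact computations mark the limits of the bound. Both use $d=2$, $\mathbf w=(1,0)$ and $\lambda=3$, and both apply to every $p$.

**Failure for the exact minimizer.** Take $\mathbf x=(0,0)$, $b=-0.1$, $s=1.1$ and $c=0.3$. Then
$$\mathbf x_{\rm SCFE}=\mathbf x_{\rm CW}=(0.3,0),\qquad \mathbf x^*_{\rm CW}=(0.1,0),\qquad \mathbf A-c\mathbf I=\operatorname{diag}(0,\,0.1).$$
The objective (2) equals $0.09$ at $\mathbf x_{\rm CW}$ and $0.01$ at $\mathbf x^*_{\rm CW}$. The distance from $\mathbf x_{\rm SCFE}$ to $\mathbf x^*_{\rm CW}$ is $0.2$, while $B_p(c)=0.1$.

**The box constraint.** The C&W attack is often restricted to $[0,1]^d$, a constraint that [1] states but omits from its proof. If the unconstrained solution lies in the box, as in the first example, nothing changes. Otherwise the bound can fail. Take $\mathbf x=(1,0)$, $b=-2$, $s=0$ and $c=1/4$. Then $\mathbf x_{\rm SCFE}=(5/4,0)$ is at distance at least $1/4$ from every point of the box, while $B_p(c)=1/12$.

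## 6 Conclusion

For a linear score, identity (4) places the SCFE, C&W and DeepFool solutions on the line $\mathbf x+\mathbb R\mathbf w$. Their distances are differences of scalars multiplied by $\|\mathbf w\|_p$. The bounds of Pawelczyk et al. then say that an eigenvalue is at most an operator norm in absolute value. The exact distances also show when the methods coincide and when the bound extends to the exact C&W minimizer.

## Appendix A: Proof of Proposition 1

Put $\gamma=aq/\lambda$ if $d\ge2$, and $\gamma=0$ if $d=1$. The symmetric matrix $\mathbf A-c\mathbf I$ has eigenvalue $a-c$ on $\mathbf w$. If $d\ge2$, it has eigenvalue $m/\lambda-c=a+\gamma-c$ on $\mathbf w^\perp$. Every operator norm is at least the largest absolute eigenvalue, and by symmetry equality holds for $p=2$. Hence
$$\|\mathbf A-c\mathbf I\|_p\ge\|\mathbf A-c\mathbf I\|_2=\max\{|a-c|,\ |a+\gamma-c|\}.$$
By Theorem 1(ii), the inequality therefore fails for some $p$ if and only if it fails for $p=2$, which happens if and only if
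$$\max\{|a-c|,\ |a+\gamma-c|\}<|a-t|.\tag{7}$$
We must show that (7) is equivalent to
$$r^++\gamma<c<2a-r^+.\tag{8}$$

Each of the two conditions implies $t=r^+<a$:

- Suppose (7) holds. Then $t\ne c$, so $t=r^+<c$. Moreover $t<a$, because $a\le t<c$ would give $|a-t|<|a-c|$.
- Suppose (8) holds. Then $2a>c+r^+>0$, so $\gamma\ge0$ and $c>r^+$. Thus $t=r^+$ and $2a>c+t>2t$.

We may therefore assume $t=r^+<a$, so that $a>0$ and $\gamma\ge0$. Condition (7) now says that $c$ is at distance less than $a-t$ from both $a$ and $a+\gamma$. This means
$$(a+\gamma)-(a-t)<c<a+(a-t),$$
which is (8). ∎
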